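# Protein Interaction Networks without Alignments via Sum-Pooled Sequence Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Contacts within and between proteins are usually inferred by fitting a Potts model to a multiple sequence alignment. Long-context language models were proposed as a way to dispense with the alignment. However, it has remained unclear whether raw sequences reveal the interactions at a polynomial cost in data and computation. We show that they do, after an arbitrarily small constant random perturbation of the single-site fields. Our algorithm, *Couplings Learned from Unaligned sequences via Extrapolation* (CLUE), receives unlabeled proteins concatenated in arbitrary order and corrupted by insertions, deletions and substitutions at any known constant rates. In polynomial time it recovers the protein families and every parameter of a bounded-degree Potts model, at any temperature. It needs only low-order moments of a linear-attention state. Consequently, any generative model that fits the raw sequences well enough contains the interaction network in efficiently extractable form. The perturbation cannot be dropped: without it, locating the contacts of one protein of length $L$ can require $\exp(\Omega(L/\log L))$ sequences.

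## 1 Introduction and related work

Residues that touch in a folded protein, or across an interface between proteins, evolve together. Fitting a Potts model separates these direct couplings from indirect correlations [1], and has revealed interaction networks across whole proteomes [2]. The input is an alignment, which assigns every protein to a family and every residue to a column. Alignment methods that themselves exploit couplings start from a model learned on a seed alignment [3].

Choromanski et al. [4] singled out this dependence on alignments as a bottleneck. They built the linear-time Performer so that Transformers could read many concatenated proteins at once, with the stated aim of predicting interactions on the proteome scale. Language models trained on unaligned proteins were later observed to learn contacts [5]. Their program rests on a question that fast attention does not settle: *can an interaction network be learned efficiently from unaligned sequences at all?*

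Two lines of theory approach this question. Graphical models can be learned efficiently when each observed symbol comes with its coordinate [6, 7, 8]. Insertions and deletions destroy the coordinates. Trace reconstruction handles that loss when every sample is a copy of one fixed string. Efficient algorithms are known for random strings [9] and for perturbed strings [10], and a quasipolynomial algorithm for arbitrary strings has been announced [11]. In a protein family, however, the underlying string changes from sample to sample. The closest work is by Rivkin, Valiant and Valiant [12], who treat one family of *independent* binary sites. They give a polynomial algorithm for uniformly random site probabilities and a sufficiently small deletion rate, and a worst-case lower bound of $2^{\Omega(\sqrt L)}$. We know of no earlier polynomial guarantee for interacting sites.

We answer the question in a model where families, columns and contacts are all unknown. Our contributions are as follows:

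- We present CLUE (Sec. 2) and prove that it recovers the residue-level network of polynomially many families in polynomial time (Theorem 1). Couplings and mutation rates may be arbitrarily large constants, and mutations may depend on context.
- We prove that a slightly perturbed Gibbs measure is *self-aligning*: $O(\log n)$ consecutive letters of an unmutated sample reveal their own location (Theorem 2). No decay of correlations is assumed.
- We deduce that every sufficiently accurate generative model of raw sequences yields the network (Corollary 1).
- We prove a nearly exponential lower bound for unperturbed models with one contact per site (Theorem 3).

The plan of estimating substring counts by analytic continuation and then assembling them comes from Chen et al. [10], who apply it to one string under deletions. Adding noise in order to extrapolate to zero noise goes back at least to [13]. Substring counts are the features of the spectrum kernel [14]. Perturbed external fields were used for a different learning problem in [15]. Our final step is an exhaustive neighborhood search in the spirit of [6]. The lower bound builds on the even-versus-odd construction and the Fourier viewpoint of [12].

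Complete proofs appear in the Appendix.

## 2 Alignment-free learning via the CLUE mechanism

We first define the data, then develop two subroutines, and finally combine them.

### 2.1 Preliminaries - Potts models

Let $\Sigma$ be an alphabet of size $q\ge2$ with two distinguished letters $0$ and $1$. There are $m$ protein families, and family $c$ has *sites* $(c,1),\dots,(c,L_c)$. A Potts model assigns letters to all sites of all families with probability

$$\mu(x)\propto\exp\Big(\sum_v h_v(x_v)+\sum_{\{v,v'\}}J_{vv'}(x_v,x_{v'})\Big).$$

We make the parameters unique by requiring $h_v$ and $J_{vv'}$ to vanish whenever an argument is $0$. Sites with $J_{vv'}\neq0$ are *in contact*. They may belong to different families. Each site has at most $\Delta$ contacts, where $\Delta\ge1$.

The fields are perturbed:

$$h_v(a)=\bar h_v(a)+\xi_v\mathbf 1[a=1],\qquad \xi_v\overset{\rm iid}{\sim}\mathrm{Unif}[-\sigma,\sigma],\quad 0<\sigma\le1 .$$

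The entries of $\bar h$ and $J$ are otherwise arbitrary numbers in $[-\lambda,\lambda]$. The perturbation is drawn once and is unknown to the learner. For every value of $\xi$,

$$\mu(X_v=a\mid X_{-v}=x_{-v})\ \ge\ b\qquad\text{for all }v,a,x, \tag{1}$$

where $b=q^{-1}e^{-2(\Delta+1)\lambda-2}$.

### 2.2 Raw proteomes

A *mutation process* is a finite list of rules $\alpha\to\alpha'$, each with a rate. Here $\alpha$ and $\alpha'$ are words and $\alpha$ is nonempty. Every occurrence of $\alpha$ is rewritten at the given rate, in continuous time. This covers deletions, insertions and substitutions, including bounded bursts and context dependence. Proteins carry a start marker $\triangleright$ and an end marker $\triangleleft$. Rules may use the markers as context, but keep them at the two ends and create no others.

A *raw proteome* is generated in three steps.

1. Draw $X\sim\mu$. Independently draw a set $S$ of *present* families from an unknown law.
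2. Form the multiset $Y_0=\{\triangleright X_{(c,1)}\cdots X_{(c,L_c)}\triangleleft: c\in S\}$. Let $Y_t$ be the result of mutating it for time $t$.
3. Output the members of $Y_T$, without labels, concatenated in any order.

If $|S|=1$ and no contacts join different families, the samples form an unlabeled database of single proteins. If $S$ contains every family, each sample is a shuffled proteome.

The *size parameter* $n$ is any integer with two properties. There are at most $n$ sites in total. For each site, its family and the families of its contacts are simultaneously present with probability at least $1/n$.

The learner knows $n$ and the constants $q,\Delta,\lambda,\sigma$, $T>0$ and the mutation process. Implied constants may depend on all of these except $n$. Real arithmetic and drawing exponential waiting times have unit cost. We set

$$r=\Delta+1,\quad \gamma=\frac{b^8\sigma^2}{5184},\quad \eta=n^{-10r-12},\quad k=\Big\lceil\frac1\gamma\ln\frac{n^2}{\eta}\Big\rceil,\quad K=(r+1)k,\quad \varepsilon=\eta q^{-rK}. \tag{2}$$

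Thus $K=O(\log n)$ and $\varepsilon=n^{-O(1)}$. We assume that every $L_c\ge K$. The *head* of an unmutated protein is the word formed by its first $K$ residues.

### 2.3 Towards CLUE: undoing mutations by extrapolation

For a nonempty word $w$, let $N_w(Y)$ count its occurrences in the members of $Y$. The counts do not depend on the order of concatenation. A *monomial* of degree $d$ is a product $F=N_{w_1}\cdots N_{w_d}$.

We want the expectations of monomials before mutation. The function $g(t)=\mathbb E F(Y_t)$ can be estimated at any $t\ge T$, by mutating the observed samples further. We show that $g$ is analytic, with a radius of convergence independent of $n$ and of the word lengths. A constant number of polynomial extrapolation steps then carries the estimates back to $t=0$.

Call the numbers $\mathbb EF(Y_0)$, indexed by ordered tuples of at most $2r$ words of length at most $K+1$, the *moments*. Lemma 1 in the Appendix gives nonnegative estimates of all moments whose absolute errors sum to at most $\varepsilon$. From here on, counts refer to $Y_0$.

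### 2.4 Towards CLUE: alignment via linear attention

The subroutine ALIGN turns moments into column statistics. Its input consists of sets of heads $H_1,\dots,H_r\subseteq\Sigma^K$, each meant to select one family. Put

$$\Gamma=\prod_{s=1}^r\sum_{u\in H_s}N_{\triangleright u}.$$

Write $\langle F\rangle$ for the estimate of $\mathbb E[\Gamma F]$ divided by the estimate of $\mathbb E\Gamma$. For $w\in\Sigma^k$ and $a\in\Sigma\cup\{\triangleleft\}$, let $\hat f(wa)=\langle N_{wa}\rangle$ and $\hat f(w)=\sum_a\hat f(wa)$.

Define a Markov chain on $\Sigma^k\cup\{\dagger\}$. From $w$, it draws $a$ with probability $\hat f(wa)/\hat f(w)$, or arbitrarily if $\hat f(w)=0$. It then moves to the last $k$ letters of $wa$, or to the absorbing state $\dagger$ if $a=\triangleleft$. For each $s$, ALIGN does the following.

1. Let $\hat P_1(w)$ be the sum of $\langle N_{\triangleright u}\rangle$ over the $u\in H_s$ that begin with $w$. Let $\hat P_i$ be the image of $\hat P_1$ after $i-1$ steps of the chain.
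2. Find the first $i$ with $\hat P_i(\dagger)\ge1/2$, and report the length $L=i+k-2$.
3. Put $\hat A_i=\{w:\hat P_i(w)>\hat f(w)/2\}$. For a position $j\le L$ and a letter $a$, take $i=\min(j,L-k+1)$ and define
$$R_{s,j,a}=\sum_{w\in\hat A_i:\ w_{j-i+1}=a}N_w. \tag{3}$$

ALIGN returns all numbers $\langle R_{1,j_1,a_1}\cdots R_{r,j_r,a_r}\rangle$. They estimate the probability that the $s$-th selected family has letter $a_s$ in column $j_s$ for every $s$. It returns nothing if the estimate of $\mathbb E\Gamma$ vanishes or if step 2 finds no length between $K$ and $n$.

Formula (3) is a linear-attention read-out $\mathbf Q'((\mathbf K')^\top\mathbf V)$ of the kind used in [4]. The key features are one-hot encodings of $k$-letter windows, the values encode one letter of each window, and the query is the indicator of $\hat A_i$. We only evaluate expectations involving this read-out. No observed protein is ever aligned.

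### 2.5 CLUE: Couplings Learned from Unaligned sequences via Extrapolation

It remains to sort heads into families. Similarity is inadequate for this, since at low temperature one family may have several dissimilar phases. We use instead the *fingerprint*

$$\psi_c=\max_x\ \ln\frac{\mu(X_v=1\mid X_{-v}=x_{-v})}{\mu(X_v=0\mid X_{-v}=x_{-v})},\qquad v=(c,1). \tag{4}$$

It can be measured from within any phase. It also equals $\xi_v$ plus a constant, so different families have different fingerprints.

For $o=1,\dots,r$, *block* $o$ consists of positions $ok+1,\dots,(o+1)k$. Given a tuple of heads $\mathbf u=(u_1,\dots,u_r)$ and a block, run ALIGN with $H_s$ equal to the set of words in $\Sigma^K$ that agree with $u_s$ on that block. Set $j_1=1$ and choose $j_s,a_s$ for $s\ge2$. Let $\hat p_1,\hat p_0$ be the outputs for $a_1=1$ and $a_1=0$. The *score* of $\mathbf u$ is the maximum of $\ln(\hat p_1/\hat p_0)$ over all blocks and all choices with $\hat p_0,\hat p_1\ge b^r/2$. An empty maximum is $-\infty$.

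Write $Q(u)=\mathbb EN_{\triangleright u}$ and $Q(\mathbf u)=\mathbb E\prod_sN_{\triangleright u_s}$, and let $\hat Q$ denote their estimates.

> **Algorithm 1: CLUE**
>
> **Input:** independent raw proteomes. **Result:** families, lengths, fields and couplings.
>
> 1. **Extrapolate.** Estimate the moments as in Sec. 2.3.
> 2. **Fingerprint.** For each $u\in\Sigma^K$, let $\hat\psi(u)$ be the largest finite score $t$ such that the tuples with $u_1=u$ and score at least $t$ have $\hat Q$-mass at least $\hat Q(u)/(2n)$. Discard $u$ if there is none.
> 3. **Group.** Call $u$ a *center* if the heads with $\hat\psi$ within $n^{-5}$ of $\hat\psi(u)$ have $\hat Q$-mass at least $1/(2n)$. Take a maximal set of centers whose $\hat\psi$-values are pairwise more than $4n^{-5}$ apart. Each defines a group, consisting of the heads with $\hat\psi$ within $3n^{-5}$ of its value.
> 4. **Align.** Run ALIGN on every $r$-tuple of groups, repetitions allowed, for which the estimate of $\mathbb E\Gamma$ is at least $1/(2n)$.
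> 5. **Predict masked residues.** For each site $v$, consider the sets $U$ of $\Delta$ other sites whose joint law with $v$ was estimated in step 4. Choose one minimizing the estimated conditional entropy of $X_v$ given $X_U$. Read $h_v$ and $J_{v\,\cdot}$ from the conditional log-odds.

### 2.6 Time and space complexity analysis

A proteome with $L$ tokens has $O(L\log n)$ nonzero counts of the relevant lengths, and they are collected in one pass. Only step 1 touches the data. The remaining steps enumerate constant-size tuples of sites and of words of length $O(\log n)$. Time, space and sample size are therefore all $n^{O(1)}$.

The exponent is independent of the number of families. It is large and we have not optimized it. In particular, our bound on it grows exponentially with $T$ and polynomially with $1/\sigma$.

## 3 Theoretical analysis

Our main result says that the whole network is recoverable without labels or alignments.

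**Theorem 1 (Learning from raw proteomes).** *There are constants $C,n_0$, depending only on $q,\Delta,\lambda,\sigma,T$ and the mutation process, with the following property. Take any $\bar h$, $J$ and law of $S$ as in Sec. 2.1 and 2.2, with size parameter $n\ge n_0$ and all $L_c\ge C\ln n$. With probability at least $1-1/n$ over $\xi$, the following holds.*

*Given $n^C$ independent raw proteomes, CLUE runs in time $n^{O(1)}$. With probability at least $1-1/n$, it outputs $m$, all lengths $L_c$, and every entry of $h$ and $J$ to within $1/n$, up to a renumbering of the families.*

Thresholding the estimates at $1/n$ finds every contact with an entry exceeding $2/n$ in absolute value, and reports no false contact.

The structural fact behind the theorem does not require pairwise or sparse interactions.

**Theorem 2 (Perturbed measures are self-aligning).** *Let $\mu(x)\propto\mu_0(x)\exp(\sum_v\xi_v\mathbf 1[x_v=1])$, where $\mu_0$ is any law on the letters of a finite set of sites and the $\xi_v$ are independent and uniform on $[-\sigma,\sigma]$, with $\sigma\le1$. Suppose (1) holds with some $b>0$ for every value of $\xi$, and put $\gamma=b^8\sigma^2/5184$. Let $(v_1,\dots,v_k)$ and $(v'_1,\dots,v'_k)$ each consist of distinct sites, with $v_s\ne v'_s$ for all $s$. Let $P$ and $P'$ be the laws of the words read at these tuples. Then, with probability at least $1-e^{-\gamma k}$ over $\xi$,*

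$$\sum_{w\in\Sigma^k}\sqrt{P(w)P'(w)}\le e^{-\gamma k}.$$

The two tuples may overlap and may be strongly coupled to each other.

Theorem 1 has a direct consequence for language models.

**Corollary 1 (Accurate models contain the network).** *Fix $\xi$ for which the conclusion of Theorem 1 holds, and let $\mathcal P$ be the law of a raw proteome. Let $\mathcal Q$ be any law on token strings with $\mathrm{KL}(\mathcal P\|\mathcal Q)\le n^{-C-2}$. Then CLUE, run on $n^C$ samples from $\mathcal Q$, succeeds with probability at least $1-2/n$.*

For an autoregressive model, this divergence is the excess cross-entropy per sequence.

Finally, polynomial learning is impossible in the worst case.

**Theorem 3 (Unperturbed contacts can be hidden).** *Suppose the only mutations are deletions, with each letter surviving independently with a fixed probability $p\in(0,1)$. For every large odd $L$, there are two one-family Potts models of length $L$, with $\Delta=1$ and $\lambda=2\ln(1+q)$, such that:*

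1. *they share no contact, and each has $\Omega(L/\log L)$ contacts with $J_{vv'}(1,1)\ge1/2$;*
2. *their raw sequences have laws within total variation distance $\exp(-\Omega(L/\log L))$.*

Distinguishing the two models therefore takes $\exp(\Omega(L/\log L))$ samples. This is tight up to the logarithm in the exponent, since a sample escapes deletion entirely with probability $p^L$.

## 4 Conclusion

For Potts models, removing the alignment has a nearly exponential cost in the worst case. After a small perturbation of the fields the cost is polynomial, even when family labels and protein order are removed too. Moments of sum-pooled local features then carry the entire interaction network.

These results are theoretical, and we report no experiments. They assume independent samples, at most one protein per family in each sample, and a known mutation process whose rates depend on local context but not on the column. They do not show that gradient training of a particular architecture reaches the accuracy required by Corollary 1. Reducing the exponent and allowing phylogenetic dependence remain open.

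## 5 Broader impact

**Biology.** Within the model, no seed alignment, homology search or family annotation is needed to infer interactions from polynomially many genomes.

**Research on Transformers.** Corollary 1 gives an architecture-independent sense in which accurate modeling of raw protein sequences forces a model to capture contacts.

# APPENDIX

## A Theoretical results

### A.1 Proof of Theorem 2

Fix the perturbations outside the two tuples. Expectations below are over the remaining ones, of which there are at most $2k$. Put

$$\beta=-\ln\sum_w\sqrt{P(w)P'(w)},\qquad \rho(w)=e^{\beta}\sqrt{P(w)P'(w)}.$$

Then $\rho$ is a probability law, and $2\beta=\mathrm{KL}(\rho\|P)+\mathrm{KL}(\rho\|P')$.

Let $p_s(w)$ and $p'_s(w)$ be the probabilities, under $P$ and $P'$, that letter $s$ equals $1$ given that the earlier letters are $w_1,\dots,w_{s-1}$. Define $\rho_s(w)$ in the same way. The chain rule and Pinsker's inequality give

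$$2\beta\ \ge\ 2\sum_{s,w}\rho(w)\big[(\rho_s-p_s)^2+(\rho_s-p'_s)^2\big]\ \ge\ \sum_{s=1}^k\sum_w\rho(w)\,(p_s-p'_s)^2. \tag{5}$$

**Sensitivity to one field.** For a nonempty event $A$, let $Z(A)$ be its unnormalized weight. Then

$$\partial_{\xi_v}\ln Z(A)=\mu(X_v=1\mid A)\in[0,1]. \tag{6}$$

Having logarithmic derivative in $[0,1]$ is preserved by sums and by geometric means. Both $e^{-\beta}$ and $\rho(w)$ are ratios of two such quantities. Hence

$$|\partial_{\xi_v}\beta|\le1,\qquad|\partial_{\xi_v}\ln\rho(w)|\le1. \tag{7}$$

**One term of (5).** Fix $s$, $w$, and all perturbations except $t=\xi_{v_s}$. By (6), the derivative of $\operatorname{logit}p_s$ in $t$ is exactly $1$. The derivative of $\operatorname{logit}p'_s$ is

$$\mu(X_{v_s}=1\mid A,\ X_{v'_s}=1)-\mu(X_{v_s}=1\mid A,\ X_{v'_s}\ne1),$$

where $A$ prescribes the letters at $v'_1,\dots,v'_{s-1}$. If $v_s$ is one of those sites, this difference is zero. Otherwise both terms lie in $[b,1-b]$, by (1) and $v_s\neq v'_s$.

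In either case $D(t)=\operatorname{logit}p_s-\operatorname{logit}p'_s$ has derivative at least $2b$. With $t'$ an independent copy of $t$,

$$\mathbb E_tD^2\ge\tfrac12\,\mathbb E\big(D(t)-D(t')\big)^2\ge4b^2\sigma^2/3.$$

Since $p_s,p'_s\in[b,1-b]$, we have $|p_s-p'_s|\ge b|D|/2$. Thus $\mathbb E_t(p_s-p'_s)^2\ge b^4\sigma^2/3$.

By (7), $\rho(w)$ is always at least $e^{-1}$ times its value at $t=0$, and those values sum to one. So the $s$-th term on the right of (5) has expectation at least $b^4\sigma^2/9$. It follows that $\mathbb E\beta\ge kb^4\sigma^2/18$.

**Concentration.** McDiarmid's inequality [16] states that a function of independent variables, with coordinate oscillations at most $c_i$, falls $y$ below its mean with probability at most $\exp(-2y^2/\sum_i c_i^2)$. By (7) we may take $c_i=2\sigma$. Choosing $y=kb^4\sigma^2/36\ge\gamma k$ gives $\Pr[\beta<\gamma k]\le e^{-\gamma k}$. ∎

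### A.2 Estimating the moments

**Lemma 1.** *From $n^{O(1)}$ raw proteomes, in time $n^{O(1)}$, one can compute nonnegative estimates of the moments whose absolute errors sum to at most $\varepsilon$, with probability at least $1-1/n$.*

*Proof.* Let $\ell$ bound the lengths of the words in the rules. Let $\Lambda\geq1$ bound the sum of the rates, and write $|Y|$ for total length. Mutations occur at total rate at most $\Lambda|Y|$, and each adds at most $\ell$ letters. Comparison with a linear birth process gives $\sup_{t\le2T}\mathbb E|Y_t|^d=O(n^d)$ for each fixed $d$.

Let $\mathcal L$ be the generator. These moment bounds justify Dynkin's formula for functions of polynomial growth. So for a monomial $F$, the function $g(t)=\mathbb EF(Y_t)$ satisfies $g^{(j)}(t)=\mathbb E(\mathcal L^jF)(Y_t)$.

**The generator on monomials.** Consider a mutation $y\alpha z\to y\alpha'z$ of one protein. Occurrences of $w$ lying inside $y$ or inside $z$ are unaffected. Any other occurrence, before or after the mutation, has one of at most $|w|+\ell$ offsets relative to the end of $y$. Hence the change $\partial N_w$ is a signed sum of at most $2(|w|+\ell)$ *context indicators*

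$$\mathbf 1[y\text{ ends with }y_0\text{ and }z\text{ begins with }z_0],\qquad|y_0|+|z_0|\le|w|.$$

The list of these indicators depends only on $w$ and the rule. A product of context indicators is either zero or the context indicator formed from the longest $y_0$ and the longest $z_0$. Summing a context indicator over all occurrences of $\alpha$ gives $N_{y_0\alpha z_0}$.

Now let $F=\prod_{s\le d}N_{w_s}$ have total word length $M$. Its change under the mutation is

$$\sum_{\emptyset\ne I\subseteq[d]}\ \prod_{s\notin I}N_{w_s}\prod_{s\in I}\partial N_{w_s}.$$

Sum this over the occurrences of $\alpha$. The term indexed by $I$ becomes a signed sum of at most $\prod_{s\in I}2(|w_s|+\ell)$ monomials. Each has degree $d-|I|+1$ and total length at most $M+\ell$.

Fix $j$ and put $A=2(M+j\ell)$. Give a formal combination $\sum_i c_iF_i$ of monomials the weight $\sum_i|c_i|A^{\deg F_i}$. By the preceding paragraph, each of the first $j$ applications of $\mathcal L$ multiplies the weight by at most $2^d\Lambda A$. Therefore

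$$|\mathcal L^jF(Y)|\le(2^d\Lambda A)^jA^d|Y|^d.$$

Apply $x^i\le i!\,e^x$ with $x=M+j\ell$, for $i=j$ and $i=d$. This gives

$$|g^{(j)}(t)|\le C_F\,B^j\,j!\quad\text{on }[0,2T],\qquad B=2^{d+1}\Lambda e^{2\ell},\quad 1\le C_F=O(n^de^{2M}). \tag{8}$$

For our moments, $d\le2r$ and $M=O(\log n)$. So $B=O(1)$ and $C_F=n^{O(1)}$.

**Extrapolation.** Let $i_0=\lceil4BT\rceil$, $\delta=T/i_0$ and $I_i=[i\delta,(i+1)\delta]$. Suppose $g$ is known to within $C_F2^{-6D}$ at $D+1$ equally spaced nodes spanning $I_{i+1}$, where $D\ge1$ and $i<i_0$. Evaluate the Lagrange interpolant at a point of $I_i$.

By (8), the interpolation remainder is at most $C_F(2\delta B)^{D+1}\le C_F2^{-D-1}$. The absolute values of the Lagrange weights sum to at most

$$\sum_{j=0}^D\frac{(2D)^D}{j!\,(D-j)!}=\frac{(4D)^D}{D!}\le2^{4D}.$$

So we obtain $g$ anywhere on $I_i$ to within $C_F(2^{-D-1}+2^{-2D})\le C_F2^{-D}$.

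To estimate $g(0)$ to a given inverse-polynomial accuracy, it suffices to take $D=O(\log n)$ in the last step. Iterating $i_0=O(1)$ times, we need $g$ at $O(\log n)$ points of $I_{i_0}\subseteq[T,2T]$, to within $C_F2^{-6^{i_0}D}=n^{-O(1)}$.

At those times we can sample $Y_t$, and $F(Y_t)$ has variance $O(n^{2d})$. There are polynomially many moments. Chebyshev's inequality and a union bound therefore give total error at most $\varepsilon$ from $n^{O(1)}$ samples, except with probability $1/(2n)$. Replacing negative estimates by zero only reduces the error. The simulation takes polynomial expected time, so a polynomial time limit adds failure probability at most $1/(2n)$. ∎

### A.3 Correctness of ALIGN

From now on $n$ is sufficiently large and the conclusion of Lemma 1 holds.

*Window* $(c,i)$ consists of the sites $(c,i),\dots,(c,i+k-1)$. There are at most $n$ windows. By Theorem 2 and (2), with probability at least $1-\eta$ over $\xi$, the laws of every two distinct windows satisfy $\sum_w\min(P(w),P'(w))\le\eta/n^2$. Fix such a $\xi$.

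Let $\mathrm{loc}(w)$ be a window at which the word $w$ has maximal probability. Let $G$ be the event that, at every window, the word read from $X$ is mapped by $\mathrm{loc}$ to that window. A union bound over pairs of windows gives

$$\Pr[G^c]\le\eta. \tag{9}$$

The map $\mathrm{loc}$ is used only in the analysis.

**Lemma 2.** *Let $c_1,\dots,c_r$ be families, not necessarily distinct. Let $E$ be the event that, for every $s$, family $c_s$ is present and has its head in $H_s$. Suppose that for some $\theta\le n^{-2r-1}$,*

$$\mathbb E|\Gamma-\mathbf 1_{E\cap G}|+\varepsilon\le\theta\Pr[E]. \tag{10}$$

*Then ALIGN returns the lengths $L_{c_s}$, and all probabilities $\Pr[X_{(c_s,j_s)}=a_s\text{ for all }s\mid E]$ to within $O(n^{2r}\theta)$.*

*Proof.* On $E$ we have $\Gamma\ge1$, so (10) gives $\Pr[E\setminus G]\le\theta\Pr[E]$. Let $\nu$ be the law conditioned on $E\cap G$. It is within total variation distance $\theta$ of the law conditioned on $E$.

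**The input tables.** ALIGN uses three arrays of statistics: the head counts $N_{\triangleright u}$, the counts $N_{wa}$, and the products of $r$ counts of $k$-letter words. Each array $\mathbf F$ has $\|\mathbf F\|_1\le n^r$. By (10), the estimate of $\mathbb E[\Gamma\mathbf F]$ is within $n^r\theta\Pr[E]$ of $\mathbb E[\mathbf 1_{E\cap G}\mathbf F]$ in $\ell_1$. The estimate of $\mathbb E\Gamma$ is within $\theta\Pr[E]$ of $\Pr[E\cap G]$. Hence

$$\|\langle\mathbf F\rangle-\mathbb E_\nu\mathbf F\|_1\le\tau,\qquad\tau=O(n^r\theta). \tag{11}$$

Fix $s$ and write $c=c_s$. Let $P_i$ be the law of window $(c,i)$ under $\nu$, and let $P_{L_c-k+2}$ be the point mass at $\dagger$. On $E$, the number of other proteins with head in $H_s$ is at most $\Gamma-1$, whose $\nu$-expectation is $O(\theta)$. After enlarging $\tau$ by a constant factor, we therefore have $\|\hat P_1-P_1\|_1\le\tau$.

**The chain.** Put $f(wa)=\mathbb E_\nu N_{wa}$, $f(w)=\sum_a f(wa)$, and $A_i=\mathrm{loc}^{-1}(c,i)$. Under $\nu$, family $c$ is present, and a word of $A_i$ can occur only at window $(c,i)$. Thus

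$$P_i=f\ \text{ on }A_i,\qquad P_i=0\ \text{ off }A_i. \tag{12}$$

For $w\in A_i$ with $f(w)>0$, the ratio $f(wa)/f(w)$ is the conditional probability that the next symbol is $a$. So the chain built from $f$ maps $P_i$ exactly to $P_{i+1}$.

For nonzero nonnegative vectors $y,\hat y$,

$$\|y\|_1\,\Big\|\frac{\hat y}{\|\hat y\|_1}-\frac{y}{\|y\|_1}\Big\|_1\le2\|\hat y-y\|_1.$$

This also holds for $\hat y=0$, with any probability vector in place of its normalization. Since Markov kernels contract $\ell_1$,

$$\|\hat P_{i+1}-P_{i+1}\|_1\le\|\hat P_i-P_i\|_1+2\sum_{w\in A_i}\sum_a|\hat f(wa)-f(wa)|.$$

The sets $A_i$ are disjoint. Summing and using (11), we get $\|\hat P_i-P_i\|_1\le3\tau$ for all $i\le L_c-k+2$. In particular, the reported length is correct.

**The read-out.** By (12), $P_i-f/2$ equals $f/2$ on $A_i$ and $-f/2$ elsewhere. So each $w\in A_i\triangle\hat A_i$ satisfies

$$f(w)\le2|\hat P_i(w)-P_i(w)|+|\hat f(w)-f(w)|.$$

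Summing gives $f(A_i\triangle\hat A_i)\le7\tau$. With $A_i$ in place of $\hat A_i$, formula (3) equals $\mathbf 1[X_{(c,j)}=a]$ almost surely under $\nu$. Therefore

$$\mathbb E_\nu\big|R_{s,j,a}-\mathbf 1[X_{(c,j)}=a]\big|\le7\tau.$$

Each read-out lies in $[0,n]$. Replacing the $r$ factors by indicators, one at a time, changes the expectation of their product by at most $7rn^{r-1}\tau$. That product is a sum of distinct entries of the third array, so (11) adds an error of at most $\tau$. The total is $O(n^{2r}\theta)$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

The fingerprints (4) are independent, and each is uniform on an interval of length $2\sigma$. Except with probability $n^{-2}/\sigma$, they are pairwise more than $n^{-4}$ apart. Fix $\xi$ satisfying this and (9). The excluded values have probability at most $\eta+n^{-2}/\sigma\le1/n$.

For each site $v$, let $\partial v$ be a set of exactly $\Delta$ other sites containing its contacts, padded if necessary with sites of its own family.

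**Scores.** Consider a block $o$ and words $z_1,\dots,z_r\in\Sigma^k$ with $\mathrm{loc}(z_s)=(c_s,ok+1)$ for some families $c_s$. Let $H_s$ consist of the heads whose block $o$ equals $z_s$. On $G$, only family $c_s$ can have its head in $H_s$, so $\Gamma=\mathbf 1_E$ there. Consequently

$$\mathbb E|\Gamma-\mathbf 1_{E\cap G}|=\mathbb E[\Gamma\mathbf 1_{G^c}].$$

Call $(o,\mathbf z)$ *reliable* if (10) holds with $\theta=\sqrt\eta$. For fixed $o$, the sum of $\Gamma$ over all $\mathbf z$ is at most $n^r$. Hence the events $E$ of the unreliable pairs have total probability at most

$$r\,(n^r\eta+q^{rk}\varepsilon)/\sqrt\eta\le2rn^r\sqrt\eta.$$

Let $G'$ be the event that $G$ holds and none of these events occurs. Then $\Pr[G'^c]=O(n^r\sqrt\eta)$.

Suppose $\mathbf u$ lists the heads of present families $c_1,\dots,c_r$ in some outcome in $G'$. Write $v=(c_1,1)$. Lemma 2 applies to every run of ALIGN in the definition of the score of $\mathbf u$, with error $O(n^{2r}\sqrt\eta)=o(n^{-5})$. We claim:

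(a) the score is at most $\psi_{c_1}+n^{-5}/2$;

(b) if $c_2,\dots,c_r$ list the families of the sites of $\partial v$, the score is at least $\psi_{c_1}-n^{-5}/2$.

For (a), take a choice with $\hat p_0,\hat p_1\ge b^r/2$. Both true probabilities are then at least $b^r/4$. In particular, no site $(c_s,j_s)$ with $s\ge2$ equals $v$, and the log-ratio is estimated to within $o(n^{-5})$. The true ratio is the odds of $X_v=1$ against $X_v=0$, given an event that depends only on $S$ and on sites other than $v$. It is therefore at most $e^{\psi_{c_1}}$.

For (b), let the sites $(c_s,j_s)$, $s\ge2$, list $\partial v$, and give them letters attaining the maximum in (4). There are $\Delta+1$ blocks, so one contains none of the positions $j_2,\dots,j_r$. For that block, both true probabilities are at least $b^r$ by (1), and their ratio is $e^{\psi_{c_1}}$.

**Step 2 finds the fingerprints.** Put $e(u)=\mathbb E[N_{\triangleright u}\mathbf 1_{G'^c}]+\varepsilon$. Call $u$ *typical* if $e(u)\le Q(u)/(10n^r)$. The atypical heads have total $Q$-mass at most

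$$\eta_1:=10n^r\big(n\Pr[G'^c]+\eta\big)=O(n^{2r+1}\sqrt\eta).$$

A typical head $u$ occurs in some outcome in $G'$. On $G$ it can belong to only one family $c$, which we call its family. Also, $\hat Q(u)$ is within $Q(u)/10$ of $Q(u)$.

By (a), tuples with $u_1=u$ and score above $\psi_c+n^{-5}/2$ never occur on $G'$. Their $\hat Q$-mass is at most $n^{r-1}e(u)\le Q(u)/(10n)$.

Let $\pi_u$ be the probability under $\mu$ that family $c$ has head $u$. Then $\pi_u\ge Q(u)-e(u)$. Since $S$ is independent of $X$, with probability at least $\pi_u/n$ family $c$ has head $u$ and is present together with all families of $\partial(c,1)$. By (b), tuples with $u_1=u$ and score at least $\psi_c-n^{-5}/2$ therefore have $\hat Q$-mass at least

$$\pi_u/n-e(u)\ge0.8\,Q(u)/n.$$

The threshold $\hat Q(u)/(2n)$ lies strictly between these two bounds. So every typical head of family $c$ satisfies

$$|\hat\psi(u)-\psi_c|\le n^{-5}/2. \tag{13}$$

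**Step 3 finds the families.** The typical heads of family $c$ have $\hat Q$-mass at least $1/n-\eta-\eta_1-\varepsilon>1/(2n)$. By (13), each of them is a center.

The atypical heads have $\hat Q$-mass below $1/(2n)$. So every center has $\hat\psi$ within $1.5\,n^{-5}$ of some $\psi_c$. Since the fingerprints are more than $n^{-4}$ apart, step 3 selects exactly one center for each family. The resulting group contains all typical heads of that family and no typical head of any other.

**Step 4 finds the marginals.** Take the groups of families $c_1,\dots,c_r$, and let $E_0$ be the event that these families are all present. Except with probability $\eta+\eta_1\le2\eta_1$, the event $G$ holds and every present head is typical. In that case $\Gamma=\mathbf 1_{E\cap G}=\mathbf 1_E=\mathbf 1_{E_0}$.

Since $0\le\Gamma\le n^r$, step 4 keeps every tuple with $\Pr[E_0]\ge1/n$, and every kept tuple has $\Pr[E]\ge1/(3n)$. For kept tuples, (10) holds with

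$$\theta=O(n^{r+1}\eta_1)=O(n^{-2r-4}).$$

The laws conditioned on $E$ and on $E_0$ differ by $O(n\eta_1)$ in total variation. Given $E_0$, the law of $X$ is $\mu$.

By Lemma 2, step 4 returns all lengths correctly, and every marginal it reports is within $O(n^{-4})$ of the corresponding marginal of $\mu$. By the definition of $n$, these include the marginal on $\{v\}\cup\partial v$ for every site $v$.

**Step 5 finds the parameters.** Every configuration of $r$ distinct sites has probability at least $b^r$. So all conditional probabilities and entropies in step 5 are estimated to within $O(n^{-4})$. Write $\mathsf H$ for entropy. Since $\partial v$ is a candidate, the chosen set $U$ satisfies

$$\mathbb E\,\mathrm{KL}\big(\mu(X_v=\cdot\mid X_{\partial v})\,\big\|\,\mu(X_v=\cdot\mid X_U)\big)=\mathsf H(X_v\mid X_U)-\mathsf H(X_v\mid X_{\partial v})=O(n^{-4}).$$

The equality uses the Markov property of $\mu$. The divergence depends on at most $2\Delta$ letters, and each of their configurations has probability at least $b^{2\Delta}$. It is therefore $O(n^{-4})$ at every configuration.

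By Pinsker's inequality and (1), the estimated log-odds of $X_v=a$ against $X_v=0$, given $X_U=x_U$, is uniformly within $O(n^{-2})$ of

$$h_v(a)+\sum_{v'}J_{vv'}(a,x_{v'}).$$

Evaluating at $x\equiv0$ gives $h_v(a)$. Changing one letter $x_{v'}$ to $a'$ and subtracting gives $J_{vv'}(a,a')$. The errors are $O(n^{-2})\le1/n$. The only possible failure over the samples was in Lemma 1, which proves Theorem 1. ∎

For Corollary 1, the laws of $n^C$ independent samples from $\mathcal P$ and from $\mathcal Q$ have divergence at most $n^{-2}$. By Pinsker's inequality, the success probability changes by at most $1/n$. ∎

### A.5 Proof of Theorem 3

Write $L=2M+1$ and index the sites by $-M,\dots,M$. Put

$$W=\frac{M}{4\ln M},\qquad z(x)=\exp\big(-\cosh(x/W)\big),$$

and define

$$\mu_\pm(x)\propto\prod_{|i|\le M/2,\ (-1)^i=\pm1}\big(1+q\,z(i)\,\mathbf 1[x_i=x_{i+1}]\big).$$

The contacts of the two models form disjoint matchings. In the normalization of Sec. 2.1, all parameters are bounded by $2\ln(1+q)$, and each contact has $J_{i,i+1}(1,1)=2\ln(1+qz(i))$. This is at least $1/2$ for $|i|\le W$, which proves part 1.

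**Reduction to an alternating sum.** For a finite set $A$ of numbers, put $w(A)=\prod_{a\in A}z(a)$. Expanding the product gives

$$\mu_\pm=Z_\pm^{-1}\sum_Aw(A)\,U_A,\qquad Z_\pm=\sum_Aw(A).$$

Here $A$ ranges over the sets of even, respectively odd, integers in $[-M/2,M/2]$. The law $U_A$ is uniform on the strings with $x_i=x_{i+1}$ for all $i\in A$.

Let $\mathcal P_\pm$ be the laws after deletion. The term $A=\emptyset$ cancels in $Z_+\mathcal P_+-Z_-\mathcal P_-$. Write every other $A$ as $s+A_0$, where the *pattern* $A_0$ is a finite set of even integers with minimum $0$ and maximum $t$. Call an integer $s$ *central* for $A_0$ if $s+A_0\subseteq[-M/2,M/2]$.

Under $U_A$, the string has three independent parts: $M+s$ uniform letters, a core whose law depends only on $A_0$, and $M-1-s-t$ uniform letters. Given $A_0$, the output law thus depends on $s$ only through the binomial numbers of survivors in the two outer parts. This pair of numbers takes at most $L^2$ values.

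Let $\phi(\theta)=1-p+pe^{\mathrm i\theta}$. Fourier inversion gives

$$\|Z_+\mathcal P_+-Z_-\mathcal P_-\|_1\le L^2\sum_{A_0}\ \sup_{\theta,\theta'\in[-\pi,\pi]}\Big|\sum_{s\text{ central}}(-1)^s\Psi(s)\Big|, \tag{14}$$

where

$$\Psi(s)=w(s+A_0)\,\phi(\theta)^{M+s}\,\phi(\theta')^{M-1-s-t}.$$

We bound the supremum over two ranges of frequencies and add the results.

**Large frequencies.** Suppose $\max(|\theta|,|\theta'|)>\pi/4$. We have $|\phi(\theta)|^2=1-2p(1-p)(1-\cos\theta)$, and both exponents in $\Psi$ are at least $M/2-1$ for central $s$. This range therefore contributes at most $e^{-\Omega(M)}(Z_++Z_-)$ to the sum over $A_0$.

**Small frequencies.** Suppose $|\theta|,|\theta'|\le\pi/4$. Both values of $\phi$ then have modulus in $[2^{-1/2},1]$ and argument in $[-\pi/4,\pi/4]$. With principal logarithms, $\Psi$ is an entire function of $s$.

Let $\kappa\in(0,1]$ be a constant to be chosen. Put

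$$\tilde z(a)=z(a)^{\cos\kappa}\,2^{(|a|-M+1)_+},\qquad\tilde w(A)=\prod_{a\in A}\tilde z(a).$$

For real $a,y$ we have $|z(a+\mathrm iy)|=z(a)^{\cos(y/W)}$. Hence, for real $x$ and $|y|\le\kappa W$,

$$|\Psi(x+\mathrm iy)|\le e^{\pi|y|/2}\,\tilde w(x+A_0). \tag{15}$$

The powers of $2$ at the points $x$ and $x+t$ absorb any negative powers of $|\phi|$.

For $|a|\ge M/2$ we have $\cosh(a/W)\ge M^{4|a|/M}/2\ge M|a|$. Since $\cos\kappa>1/2$, this gives $\tilde z(a)\le e^{-|a|}$ for such $a$ when $M$ is large. So $\Psi$ decays exponentially, uniformly in the strip, and Poisson summation applies:

$$\sum_{s\in\mathbb Z}(-1)^s\Psi(s)=\sum_{j\text{ odd}}\int_{\mathbb R}\Psi(x)e^{\mathrm i\pi jx}\,dx.$$

Shift the $j$-th contour to height $\kappa W\operatorname{sign}(j)$. By (15), for large $M$ the right side has modulus at most

$$3e^{-\pi\kappa W/2}\int_{\mathbb R}\tilde w(x+A_0)\,dx.$$

Let $\tilde Z=\sup_x\prod_{a\in x+2\mathbb Z}(1+\tilde z(a))$. Summing over patterns,

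$$\sum_{A_0}\int_{\mathbb R}\tilde w(x+A_0)\,dx=\int_0^2\sum_{\substack{A\subset x+2\mathbb Z\\ 0<|A|<\infty}}\tilde w(A)\,dx\le2\tilde Z.$$

We must still remove the non-central integers $s$. Each corresponding set $s+A_0$ contains an integer $a$ with $|a|>M/2$. By (15), these terms total at most $\tilde Z\sum_{|a|>M/2}\tilde z(a)\le4e^{-M/2}\tilde Z$ over all patterns. Small frequencies thus contribute at most

$$\big(6e^{-\pi\kappa W/2}+4e^{-M/2}\big)\tilde Z.$$

**Comparing normalizations.** Define $I(c)=\int_{\mathbb R}\ln(1+e^{-c\cosh u})\,du$. The sum of a bounded nonnegative unimodal function over a grid of spacing $2$ differs from half its integral by $O(1)$. Points with $|a|\ge M/2$ contribute $O(1)$ to the logarithms of our products. Hence

$$\ln Z_\pm=\tfrac W2I(1)+O(1),\qquad\ln\tilde Z=\tfrac W2I(\cos\kappa)+O(1).$$

The function $I$ is Lipschitz on $[1/2,1]$, so $I(\cos\kappa)-I(1)=O(\kappa^2)$. Choose an absolute constant $\kappa$ for which this difference is at most $2\kappa$. Then $\tilde Z=O(e^{\kappa W}Z_+)$ and $Z_-=O(Z_+)$.

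Since $\pi/2>1$ and $W=o(M)$, inequality (14) becomes

$$\|Z_+\mathcal P_+-Z_-\mathcal P_-\|_1\le Z_+e^{-\Omega(W)}.$$

Comparing total masses gives the same bound on $|Z_+-Z_-|$. Therefore

$$\|\mathcal P_+-\mathcal P_-\|_1\le2e^{-\Omega(W)}=\exp\big(-\Omega(L/\log L)\big).\qquad∎$$
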